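# A Sharp Degree Barrier for the Seventh Order of a Method without Derivatives on Irreducible Polynomial Systems with No Solutions at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhang, Qian and Teng proposed a derivative-free method as a seventh-order solver for nonlinear systems, and Argyros, Sharma, Argyros and Parhi gave local error estimates for it. We determine when such estimates can be sharpened to order seven for a polynomial system $G(y)=b$ of degree $d$ in $n$ unknowns with no solutions at infinity, using integral or symmetric componentwise divided differences. Order seven holds at all simple solutions, for all $b$, exactly when the complex critical set consists of hyperplanes, each mapped into a hyperplane and carrying a constant null vector of $G'$. Otherwise, the one-step order is exactly six for almost every $b$. If $n\ge3$ and the system is irreducible (no complex linear changes make it block triangular), the first alternative forces $d\ge n+2$. This bound is attained by the system that prescribes the critical values of a polynomial. For $n\ge4$, that is the only extremal system up to complex affine changes.

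**Keywords:** nonlinear systems; derivative-free method; convergence order; critical set; hyperplane arrangement

## 1. Introduction

Discretized models often lead to a system of $n$ equations in $n$ unknowns,
$$G(y)=b,\tag{1}$$
where $G$ describes the model and $b$ the data. When $G'$ is unavailable, it can be replaced by a divided difference $G[\cdot,\cdot]$, as in Steffensen's method [1] and its higher-order variants [2,3]. Wang, Zhang, Qian and Teng [4] proposed the following scheme, which needs one matrix factorization per step:
$$\begin{aligned}
s_k&=y_k-A_k^{-1}F(y_k),\\
z_k&=s_k-\big(3I-2A_k^{-1}G[s_k,y_k]\big)A_k^{-1}F(s_k),\\
y_{k+1}&=z_k-\Big(\tfrac{13}{4}I-A_k^{-1}G[z_k,s_k]\big(\tfrac72I-\tfrac54A_k^{-1}G[z_k,s_k]\big)\Big)A_k^{-1}F(z_k),
\end{aligned}\tag{2}$$
where $F=G-b$ and $A_k=G[y_k+F(y_k),y_k-F(y_k)]$. Its order is stated in [4] to be seven. Using only the first derivative and divided differences, Argyros, Sharma, Argyros and Parhi [5] derived an estimate of the form
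$$\|y_{k+1}-y_*\|\le \mathscr Q_3(\|y_k-y_*\|)\,\|y_k-y_*\|\tag{3}$$
near a simple solution $y_*$. Order seven means that (3) holds with some $\mathscr Q_3(\rho)=O(\rho^6)$. We ask for which systems (3) can be improved that far.

Grau-Sánchez, Noguera and Amat [6] showed that the classical componentwise divided difference can lower the order of a method, and they introduced a symmetric version as a remedy. Method (2) can lose an order even with the symmetric or the integral divided difference, which are the two used here. The cause is familiar from Runge–Kutta methods [7]: products of derivatives that agree for scalars can differ for systems. Finding the resulting sixth-order term is a routine computation. Our subject is the class of systems on which it cancels.

For polynomial systems with no solutions at infinity, we show that the complex critical set decides whether the term cancels for all $b$. If such a system is irreducible, has $n\ge3$ unknowns and has degree at most $n+1$, then for almost every $b$ each valid function in (3) satisfies $\mathscr Q_3(\rho)\ge c\rho^5$ for small $\rho$, with $c>0$. The degree range is sharp, because method (2) has order seven at every simple solution of the irreducible system
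$$\int_0^{y_i}\tau\prod_{j=1}^n(\tau-y_j)\,d\tau=b_i,\qquad i=1,\dots,n,\tag{4}$$
which has degree $n+2$. This system asks for a polynomial with prescribed critical values. For $n\ge4$, it is the only extremal system in the class, up to complex affine changes.

The proofs lead to flat connections with poles on hyperplanes. We borrow their commutation relations and trace identities from the theory of Dunkl connections of Couwenberg, Heckman and Looijenga [8], although no Hermitian form is given here. Polynomial solutions of such connections, and related polynomial vector fields, are studied in [9,10]. The map in (4) is a Lauricella map [8] and is known in complex dynamics [11,12]. To our knowledge, the critical set criterion, the degree bound and the uniqueness statement are new.

Section 2 proves the criterion. Section 3 contains the degree bound and the uniqueness theorem. Section 4 gives the extremal systems and two applications, and Section 5 concludes.

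## 2. Local Convergence

Let $G:\Omega\to\mathbb C^n$ be holomorphic on a connected open set $\Omega\subseteq\mathbb C^n$, with $\det G'\not\equiv0$. The zeros of $\det G'$ form the *critical set*, and the other points are *regular*. Hyperplanes are affine, and $\varepsilon_j$ denotes a coordinate vector.

The operator $G[c+h,c-h]$ is either $\frac12\int_{-1}^1G'(c+\theta h)\,d\theta$ or the symmetric componentwise difference of [6]. The latter is computed from values of $G$, and its $j$th column equals
$$\frac14\sum_{\sigma=\pm1}\int_{-1}^1\partial_jG\Big(c+\sigma\sum_{i<j}h_i\varepsilon_i-\sigma\sum_{i>j}h_i\varepsilon_i+\theta h_j\varepsilon_j\Big)\,d\theta,$$
a formula that also covers $h_j=0$. Both operators are even in $h$, so
$$G[c+h,c-h]w=G'(c)w+\tfrac16G'''(c)\Theta(h,w)+O(\|h\|^4\|w\|).\tag{5}$$
Here $\Theta(h,w)$ is a symmetric 3-tensor, quadratic in $h$, linear in $w$ and independent of $G$ and $c$. The secant identity $G[x,y](x-y)=G(x)-G(y)$ gives $\Theta(h,h)=h^{\otimes3}$.

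A regular point $y_*$ solves (1) for $b=G(y_*)$. Let $\Phi$ be one step of (2) for this equation. The method has *order seven* at $y_*$ if $\Phi(y_*+e)-y_*=O(\|e\|^7)$. It has *order exactly six* if
$$\max_{\|e\|=\rho}\|\Phi(y_*+e)-y_*\|\sim c\rho^6\quad(\rho\to0),\qquad c>0.$$
We say that $G$ *keeps order seven* if the method has order seven at every regular point.

At a regular point, set
$$J=G',\qquad \Gamma=J^{-1}G'',\qquad \Gamma_u=\Gamma(u,\cdot),\qquad T=J^{-1}G'''.$$
Differentiating $G''=J\Gamma$ gives
$$T(u,v,w)=(\partial_w\Gamma)(u,v)+\Gamma_w\Gamma_vu.\tag{6}$$
For a vector $e$, put $p=\Gamma(e,e)$ and define
$$\begin{aligned}
K(e)&=\Gamma_p-\Gamma_e^2,\\
Z(e)&=\tfrac12\Gamma_e^2p+\tfrac18\Gamma(p,p)-\tfrac18T(e,e,p)+\tfrac1{24}T\Theta(e,p)-\tfrac1{12}T\Theta(Je,p).
\end{aligned}$$
Since $T$ is symmetric, (6) yields
$$K(e)w=(\partial_e\Gamma)(e,w)-(\partial_w\Gamma)(e,e).\tag{7}$$

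**Lemma 1.** *At every regular point, $\Phi(y_*+e)-y_*=\frac14K(e)Z(e)+O(\|e\|^7)$.*

**Proof.** Let $s,z$ be the substeps from $y=y_*+e$, and write $O_j=O(\|e\|^j)$. Put $B=\frac12\Gamma_e$, $C=\frac14\Gamma_p$ and $D_0=J^{-1}G[y+F(y),y-F(y)]$. By (5),
$$D_0=I+2B+R_0+O_3,\qquad R_0=\tfrac12T(e,e,\cdot)+\tfrac16T\Theta(Je,\cdot).$$
Hence $s-y_*=\frac12p+O_3$, and
$$D_1:=J^{-1}G[s,y]=I+B+C+R_1+O_3,\qquad R_1=\tfrac18T(e,e,\cdot)+\tfrac1{24}T\Theta(e,\cdot).$$
Using $D_0^{-1}=I-2B+4B^2-R_0+O_3$, we find
$$(3I-2D_0^{-1}D_1)D_0^{-1}=I-4B^2-2C-2R_1+R_0+O_3.$$
Also $J^{-1}F(s)=(I+C+O_3)(s-y_*)$. Therefore
$$z-y_*=\tfrac12(4B^2+C+2R_1-R_0)p+O_5=Z(e)+O_5.$$

Next, $D_2:=J^{-1}G[z,s]=I+C+O_3$ and $V:=I-D_0^{-1}D_2=2B+O_2$. The weight in the third substep is
$$I+V+\tfrac54V^2=(I-V)^{-1}+B^2+O_3.$$
Its product with $D_0^{-1}$ is $D_2^{-1}+B^2+O_3=I-C+B^2+O_3$. Since $J^{-1}F(z)=z-y_*+O_8$, the final error is $(C-B^2)Z(e)+O_7$. □

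Thus $G$ keeps order seven exactly when $KZ\equiv0$. The coefficients of the form $K(e)Z(e)$ are holomorphic functions divided by powers of $\det G'$. If they do not all vanish identically, their common zeros form a null set, and $G$ maps null sets to null sets. This proves the following dichotomy.

**Corollary 1.** *Either $G$ keeps order seven, or, for almost every $b$, the order is exactly six at every solution of (1).*

For a real system, the same holds with real data, solutions and starting points. Indeed, a nonzero holomorphic function vanishes only on a null subset of $\Omega\cap\mathbb R^n$, and a nonzero form cannot vanish on all of $\mathbb R^n$.

We decide between the two alternatives by examining the poles of $KZ$.

**Lemma 2.** *Suppose that $G$ has discrete fibres, and let $\Sigma$ be an irreducible component of its critical set. Near a suitable point of $\Sigma$, the critical set is $\{t=0\}$, where $t$ is holomorphic and $a=dt\ne0$. There, $J^{-1}=O(t^{-N})$ and*
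$$\Gamma(u,v)=\big(Nt^{-1}a(u)a(v)+t^{-N}q(u,v)\big)r+\text{a holomorphic term}.\tag{8}$$
*Here $N\ge1$ is an integer, $r$ is a holomorphic vector field with $a(r)=1$ that spans $\ker G'$ on $\Sigma$, and $q$ is a holomorphic symmetric form with $q(r,\cdot)=0$. The form $q$ vanishes on $\Sigma$ if and only if $G(\Sigma)$ lies in a hyperplane. In that case, one may take $q=0$.*

**Proof.** We use the standard normal form along a critical hypersurface (compare [11], proof of Lemma 5). By discreteness and the constant rank theorem, $G|_\Sigma$ is an immersion near a generic point. Choose local target coordinates $w_1,\dots,w_n$ in which its image is $\{w_1=0\}$. After moving the point along $\Sigma$, we have $w_1\circ G=t^m$, where $t$ is a defining function of $\Sigma$. The functions $t$ and $x_j=w_j\circ G$, $j\ge2$, are coordinates in which $G$ is $(t,x)\mapsto(t^m,x)$. Since $\Sigma$ is critical, $N=m-1\ge1$.

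Let $r=\partial/\partial t$ and $\lambda=w_1'\circ G$. Then $Jr=O(t^N)$, and $J^{-1}-(mt^N)^{-1}r\otimes\lambda$ is holomorphic. Differentiating $w_1\circ G=t^m$ twice in the original coordinates gives
$$\lambda G''(u,v)=mNt^{N-1}a(u)a(v)-w_1''(Ju,Jv)+O(t^N).$$
This proves (8) with $q(u,v)=-m^{-1}w_1''(J\bar u,J\bar v)$, where $\bar u=u-a(u)r$.

On $\Sigma$, the form $q$ vanishes exactly when $w_1''$ vanishes on the tangent spaces of $\{w_1=0\}$, that is, when this hypersurface is a piece of a hyperplane. By the identity theorem, that hyperplane then contains $G(\Sigma)$. In the frame $\partial/\partial x_j$, the coefficients of $q$ are holomorphic functions of $(t^m,x)$. If they vanish on $\Sigma$, then $t^{-N}q$ is holomorphic. □

Call $\Sigma$ *straight* if $\Sigma$ lies in a hyperplane, $G(\Sigma)$ lies in a hyperplane, and $G'$ annihilates one fixed nonzero vector at all points of $\Sigma$.

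**Theorem 1.** *Suppose that the holomorphic map $G$ has discrete fibres and keeps order seven. Then every component of its critical set is straight.*

**Proof.** Use the notation of Lemma 2. Let $e$ be a holomorphic vector field with $a(e)=0$, and put $c=q(e,e)$. From (8) and $q(r,\cdot)=0$,
$$p=ct^{-N}r+O(1),\qquad \Gamma_e^2=O(t^{-N}),\qquad \Gamma_p=Nct^{-N-1}r\otimes a+O(t^{-N}).$$
Moreover, $T=O(t^{-N})$. Hence $Z(e)=\frac18Nc^2t^{-2N-1}r+O(t^{-2N})$, and
$$0=K(e)Z(e)=\tfrac18N^2c^3t^{-3N-2}r+O(t^{-3N-1}).$$
So $c=0$ on $\Sigma$ for every such $e$. Therefore $G(\Sigma)$ lies in a hyperplane, and we take $q=0$.

Now (6) gives $T(u,v,w)=N(N-1)t^{-2}a(u)a(v)a(w)r+O(t^{-1})$. Fix $x\in\Sigma$ in the chosen neighbourhood, and let $e$ be any constant vector. As regular points approach $x$, we have $t^3Z(e)\to\zeta(e)r$ for a quartic form $\zeta$. Since $Jr=0$ at $x$ and $\Theta(r,r)=r^{\otimes3}$,
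$$\zeta(r)=\tfrac58N^3-\tfrac1{12}N^2(N-1)>0.$$
In (7), the double poles cancel, and $tK(e)\to NK_0(e)$, where
$$K_0(e)w=\big(a(w)t''(e,e)-a(e)t''(e,w)\big)r+a(e)a(w)\,r'e-a(e)^2\,r'w.$$
Thus $\zeta(e)K_0(e)r=0$ for all $e$. Because $\zeta$ is a nonzero polynomial, $K_0(e)r=0$ for all $e$. Writing $e=v+\sigma r$ with $a(v)=0$, we obtain
$$t''(v,v)r+\sigma\big(t''(v,r)r+r'v\big)=0\qquad\text{for all }\sigma.$$
The constant term shows that $\Sigma$ is locally a hyperplane. The coefficient of $\sigma$ shows that $r'v\in\mathbb Cr$, so the line $\mathbb Cr$ is locally constant along $\Sigma$. The identity theorem extends both conclusions to $\Sigma$. □

From now on, $G$ is polynomial, $d=\max_i\deg G_i$, and $\widehat G_i$ is the leading homogeneous part of $G_i$. The conditions (B) are:

$(b_1)$ every fibre of $G:\mathbb C^n\to\mathbb C^n$ is finite;

$(b_2)$ $\det\widehat G'\not\equiv0$.

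Both hold if the system has *no solutions at infinity*, that is, if $\widehat G$ vanishes only at $0$. In that case, the fibres of $G$ and $\widehat G$ are compact algebraic sets and hence finite.

**Theorem 2.** *Suppose that the conditions (B) hold. The following are equivalent.*

(i) *$G$ keeps order seven.*

(ii) *Every component of the critical set is straight.*

(iii) *There is a finite set $\mathcal H$ of hyperplanes $H=\{\ell_H=0\}$ such that*
$$\Gamma(u,v)=\sum_{H\in\mathcal H}N_H\frac{\alpha_H(u)\alpha_H(v)}{\ell_H}\,r_H,\tag{9}$$
*where $\alpha_H$ is the linear part of the affine function $\ell_H$, the weight $N_H$ is a positive integer, and $r_H$ is a constant vector with $\alpha_H(r_H)=1$.*

*The implication (iii) ⇒ (i) holds without (B).*

**Proof.** Theorem 1 gives (i) ⇒ (ii).

Assume (ii), and let $\mathcal H$ be the set of components. Near a suitable point of $H\in\mathcal H$, formula (8) holds with $q=0$ and $t=g\ell_H$, where $g\neq0$. On $H$, the vector $r_H=gr$ has constant direction and satisfies $\alpha_H(r_H)=1$, so it is constant. The two sides of (9) therefore have the same pole there. Their difference is rational and has no pole along any hypersurface, so it is a polynomial.

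If $\widehat G'(y)$ is invertible, divide the $i$th rows of $G'(\tau y)$ and $G''(\tau y)$ by $\tau^{\deg G_i-1}$. This shows that $\Gamma=O(1/\tau)$ at $\tau y$ as $\tau\to\infty$. The polynomial thus tends to zero along generic rays and must vanish. This proves (iii).

Finally, (9) makes $(\partial_w\Gamma)(u,v)$ symmetric in $u,v,w$. Then $K=0$ by (7), and (i) follows from Lemma 1. □

## 3. Degree Barrier

A system is *reducible* if, after invertible complex linear changes of the unknowns and of the equations, some $j$ equations involve only $j$ unknowns, where $0<j<n$. Otherwise it is *irreducible*.

In Lemmas 3–7, $n\ge2$ and $G$ is any polynomial map of degree $d$ with $\det G'\not\equiv0$ that satisfies (9). Put $\pi_H=r_H\otimes\alpha_H$, so that $\pi_Hv=\alpha_H(v)r_H$. Then
$$\Gamma_u=\sum_HN_H\frac{\alpha_H(u)}{\ell_H}\pi_H,\qquad \partial_uG'=G'\Gamma_u,\qquad \Gamma_u\Gamma_v=\Gamma_v\Gamma_u.\tag{10}$$
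The last identity follows from (6), since both $T$ and $\partial\Gamma$ are symmetric. We use repeatedly that the functions $1/\ell_H$ are linearly independent.

**Lemma 3.** *A subspace $U$ is invariant under all $\pi_H$ if and only if $G'(y)U$ is the same at all regular points. Hence $G$ is irreducible if and only if the only common invariant subspaces are $0$ and $\mathbb C^n$.*

**Proof.** If $U$ is invariant, then $G'|_U$ solves a linear differential equation by (10). The regular set is connected, so a covector that annihilates $G'U$ at one regular point does so at all of them. Conversely, if $G'U=W$ is constant, then $G''(u,U)\subseteq W$. Thus $\Gamma_uU\subseteq U$, and $\pi_HU\subseteq U$ for every $H$. Finally, $G'U=W$ means that $G$ modulo $W$ depends only on $y$ modulo $U$. □

A *flat* is a nonempty intersection of members of $\mathcal H$. Its *weight* is $w(X)=\sum_{H\supseteq X}N_H$. An *edge* is a flat of codimension two. It is *double* if it lies on exactly two members of $\mathcal H$, and *multiple* otherwise. For a flat $X\subseteq H$ and an edge $L\subset H$, define
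$$S_X=\sum_{H'\supseteq X}N_{H'}\pi_{H'},\qquad \mu(H,L)=\sum_{H'\supset L,\ H'\ne H}N_{H'}\alpha_H(r_{H'})\alpha_{H'}(r_H),$$
$$\kappa(H,X)=N_H+\sum_{X\subseteq L\subset H}\mu(H,L).$$
The next lemma adapts the standard relations for Dunkl connections [8].

**Lemma 4.**

(a) *If $X\subseteq H$, then $\alpha_HS_X=\kappa(H,X)\alpha_H$ and $S_Xr_H=\kappa(H,X)r_H$.*

(b) *If $L=H\cap H'$ is double, then $\alpha_H(r_{H'})=0$ and $\mu(H,L)=0$. If $L\subset H$ is multiple, then $\mu(H,L)=\frac12w(L)-N_H$.*

(c) *If two multiple edges of $H$ meet in a flat $X$ of codimension three, then $\kappa(H',X)=\frac13w(X)$ for every $H'\supset X$.*

**Proof.** (a) Choose $x\in X$ lying only on the hyperplanes that contain $X$, and a generic vector $u$. At the point $x+\delta u$,
$$\delta\Gamma_v\longrightarrow\sum_{H\supseteq X}N_H\frac{\alpha_H(v)}{\alpha_H(u)}\pi_H\qquad(\delta\to0).$$
For $v=u$, the limit is $S_X$. These limits commute, and the functions $1/\alpha_H$ with $H\supseteq X$ are independent. Hence $S_X\pi_H=\pi_HS_X$. So $\alpha_H$ and $r_H$ are eigenvectors with eigenvalue $\alpha_H(S_Xr_H)=\kappa(H,X)$.

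(b) At a double edge, $\pi_H$ and $\pi_{H'}$ commute. Since $\alpha_H$ and $\alpha_{H'}$ are independent, $\alpha_H(r_{H'})=\alpha_{H'}(r_H)=0$.

In general, let $X^\perp$ be the span of the $\alpha_H$ with $H\supseteq X$. The map $\xi\mapsto\xi S_X$ takes its values in $X^\perp$, so its trace on $X^\perp$ is $w(X)$. At a multiple edge, the plane $L^\perp$ contains three pairwise independent eigenvectors of $S_L$. Thus $S_L$ acts on it as the scalar $\frac12w(L)$.

(c) For the same reason, $S_X$ is scalar on the planes $L_1^\perp$ and $L_2^\perp$ of the two edges. These planes share $\alpha_H$ and span $X^\perp$. So $S_X$ is scalar on $X^\perp$, and the trace gives the value. □

Call an edge $L\subset H$ *active in $H$* if $\mu(H,L)\ne0$. Active edges are multiple.

**Lemma 5.** *The numbers $\mu(H,L)$ are nonnegative integers, and*
$$N_H+1+\sum_{L\subset H}\mu(H,L)\le d.\tag{11}$$
*If $H\cap H'$ is an edge and $\alpha_H(r_{H'})\ne0$, then this edge is active in $H$.*

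**Proof.** Since $G''=G'\Gamma$ has no poles, $G'r_{H'}=0$ on every $H'\in\mathcal H$. In particular, $G'$ is singular on $H$. We drop the subscript $H$.

Let $H^\circ$ be the connected set of points of $H$ that lie on no other member of $\mathcal H$. For $u$ tangent to $H$, the equation $\partial_uG'=G'\Gamma_u$ has regular coefficients on $H^\circ$. Hence one covector $\lambda\ne0$ satisfies $\lambda G'=0$ throughout $H$. For a suitable constant,
$$g=\lambda G-\text{const}=\ell^mf,\qquad m\ge2,\quad f|_H\not\equiv0,\quad \deg f\le d-m.$$
The terms of lowest order in $\ell$ in $g''(r,r)=g'\Gamma(r,r)$ give $m(m-1)=mN$, so $m=N+1$.

For tangent $u$, the lowest terms in $g''(u,r)=g'\Gamma_ur$ give $\partial_uf=f\,\alpha(\Gamma_ur)$ on $H^\circ$. Grouping the terms of (10) by edges, we get
$$\frac{df}{f}=\sum_{L\subset H}\mu(H,L)\frac{d\ell_L}{\ell_L}\qquad\text{on }H,$$
where $\ell_L$ is an equation of $L$ in $H$. So $\mu(H,L)$ is the order of vanishing of $f|_H$ along $L$. This proves integrality and (11).

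Finally, $g'r_{H'}=0$ on $H'$ gives $m\alpha(r_{H'})f+\ell f'r_{H'}=0$ on $H'$. If $\alpha(r_{H'})\ne0$, then $f$ vanishes on $H\cap H'$. □

Edges $H\cap H_1,\dots,H\cap H_j$ are *independent* if $\alpha_H,\alpha_{H_1},\dots,\alpha_{H_j}$ are linearly independent.

**Lemma 6.** *If $G$ is irreducible, then $\mathcal H\ne\emptyset$, and every $H\in\mathcal H$ contains $n-1$ independent active edges.*

**Proof.** The first claim follows from Lemma 3. Fix $H$, and set
$$\mathcal N=\{H'\in\mathcal H:\alpha_H(r_{H'})\ne0\},\qquad U=\bigcap_{H'\in\mathcal N}\ker\alpha_{H'}.$$
Since $H\in\mathcal N$, the subspace $U$ is proper. By Lemma 5, it suffices to show that $U=0$. By Lemma 3, this follows if $U$ is invariant under all the projections.

Let $v\in U$ and $H_1\in\mathcal H$. If $\alpha_{H_1}(v)=0$, then $\pi_{H_1}v=0$. Otherwise $H_1\notin\mathcal N$. We have $\alpha_H\Gamma_v=0$, so $\alpha_H\Gamma_u\Gamma_v=0$ for all $u$ by (10). The covector $\alpha_H\Gamma_u$ has no pole along $H_1$. Taking the residue along $H_1$ therefore gives
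$$\sum_{H'\in\mathcal N}N_{H'}\,\alpha_H(r_{H'})\,\alpha_{H'}(r_{H_1})\,\frac{\alpha_{H'}(u)}{\ell_{H'}}=0\qquad\text{on }H_1.$$
The left side is invariant under translations along $v$, which is transversal to $H_1$. So it vanishes identically, and $\alpha_{H'}(r_{H_1})=0$ for all $H'\in\mathcal N$. Hence $r_{H_1}\in U$ and $\pi_{H_1}v\in U$. □

For an irreducible map, Lemmas 5 and 6 give
$$d\ge n+N_H\qquad\text{for every }H\in\mathcal H.\tag{12}$$
A counting argument improves this when all weights equal one.

**Lemma 7.** *Suppose that $G$ is irreducible and $N_H=1$ for all $H$. Then $d\ge n+2$ if $n\ge3$, and $d\ge n+3$ if $n\ge4$.*

**Proof.** Suppose that one of the bounds fails. Fix $H$ and independent active edges $L_1,\dots,L_{n-1}$ in it. We first find two of them, both with $\mu=1$, whose intersection lies in no other active edge of $H$.

If $\sum_L\mu(H,L)=n-1$, any two will do. By (11), the only other possibility is that $n\ge4$ and the sum is $n$. If some $L_i$ has $\mu=2$, take two of the others. Otherwise there is exactly one further active edge $L_0$. It cannot contain both $L_1\cap L_2$ and $L_1\cap L_3$, since independence would then force $L_0=L_1$. So a suitable pair exists.

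Let $X$ be the intersection of the pair. Then $\kappa(H,X)=3$. By Lemma 4(c), exactly nine hyperplanes contain $X$, and on each of them the numbers $\mu$ of the edges through $X$ add up to $2$. By Lemma 4(b) and integrality, a multiple edge through $X$ lies on four hyperplanes ($\mu=1$) or on six ($\mu=2$).

An edge of the first kind exists. An edge of the second kind could share no hyperplane with it, which would require ten hyperplanes. So each of the nine hyperplanes contains exactly two multiple edges through $X$, and each such edge lies on four of them. The number of these edges is then $18/4$, which is impossible. □

**Theorem 3.** *Suppose that $G$ is irreducible, satisfies (B) and keeps order seven. Then*
$$d\ge3\quad\text{if }n=2,\qquad\qquad d\ge n+2\quad\text{if }n\ge3.$$
*Both bounds are attained by real systems with no solutions at infinity.*

*Consequently, on an irreducible system of smaller degree satisfying (B), method (2) has order exactly six at every solution, for almost every $b$. At such a solution, any function for which (3) holds from all nearby starting points satisfies $\liminf_{\rho\to0}\mathscr Q_3(\rho)/\rho^5>0$.*

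**Proof.** Theorem 2 gives (9). The bounds follow from (12) if $n=2$ or some weight exceeds one, and from Lemma 7 otherwise. Examples 1 and 2 below attain them. The last two statements follow from Corollary 1. □

**Corollary 2.** *Suppose that $G$ satisfies (B) and keeps order seven. After complex linear changes, the system is block triangular, with diagonal blocks of size at most $1$ if $d\le2$, at most $2$ if $d=3$, and at most $d-2$ if $d\ge4$.*

**Proof.** Take a maximal chain $0=U_0\subset U_1\subset\dots\subset\mathbb C^n$ of subspaces invariant under all $\pi_H$, and put $W_j=G'U_j$. By Lemma 3, $G$ is block triangular in bases adapted to these chains. For a fixed regular point $x$, the $j$th block is the polynomial map
$$U_j/U_{j-1}\to W_j/W_{j-1},\qquad u\mapsto G(x+u)-G(x),$$
of degree at most $d$. Its tensor $\Gamma$ is induced by (9).

The terms that survive have $\alpha_H|_{U_j}\ne0$ and $r_H\notin U_{j-1}$. By invariance, they satisfy $r_H\in U_j$ and $\alpha_H|_{U_{j-1}}=0$. For generic $x$, their hyperplanes have distinct traces on $x+U_j$. So the block satisfies (9) with the induced projections, and it is irreducible because the chain is maximal. Now apply (12) and Lemma 7 to each block of size at least two. □

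Next, we identify the extremal system.

**Theorem 4.** *Let $n\ge4$. Suppose that $G$ is irreducible, has degree $n+2$, satisfies (B) and keeps order seven. Then invertible complex affine changes of the unknowns and of the equations turn $G$ into the map in (4).*

**Proof.** Theorem 2 gives (9). By (12), all $N_H\le2$, and by Lemma 7 some $N_H=2$. By Lemmas 4–6, a hyperplane of weight two has exactly $n-1$ active edges. They are independent, they have $\mu=1$, and they are precisely its edges of weight six. Call an edge of weight six *heavy*.

*Step 1. If $N_H=2$, every heavy edge of $H$ lies on three hyperplanes of weight two.*

Suppose instead that a heavy edge $L_1\subset H$ lies on a hyperplane of weight one. Let $L_2$ be another heavy edge of $H$, and put $X=L_1\cap L_2$. Regard the hyperplanes and edges through $X$ as lines and points of a projective plane. By Lemma 4(c), the lines have total weight $12$, and $\kappa=4$ for each of them.

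Consequently, a line of weight two carries exactly two heavy points. On a line of weight one, a heavy point has $\mu=2$. Such a line carries at most one heavy point, and if it carries one, it also carries a point of weight four.

Suppose that $L_1,L_2$ are the only heavy points. Then $H$ is the only line of weight two. Four lines of weight one pass through each $L_i$, and two lines remain. A point of weight four off $H$ must lie on both remaining lines, so there is at most one. But the four lines of weight one through $L_1$ require four such points, a contradiction.

Suppose that there are at least three heavy points. Any two are joined by a line of the configuration. Otherwise, every line would pass through one of the two, and all other points would have weight at most four. The joining lines have weight two, and at most two lines of that weight pass through $L_1$. So there are exactly three heavy points, and they form a triangle. Its sides and two lines of weight one through each vertex exhaust the total weight. Every other point then has weight at most three, again a contradiction.

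*Step 2. A rule for producing hyperplanes.*

Let two hyperplanes of weight two, with data $(\ell_1,\alpha_1,r_1)$ and $(\ell_2,\alpha_2,r_2)$, meet in an edge $L$. If $L$ is double, then $\alpha_1(r_2)=\alpha_2(r_1)=0$. Otherwise $w(L)>4$, so $L$ is active and hence heavy. By Step 1, it lies on exactly one more hyperplane, also of weight two.

Rescale $\ell_2,\ell_3$, and inversely $r_2,r_3$, so that $\ell_3=\ell_1-\ell_2$. The relations $\alpha_iS_L=3\alpha_i$ and $S_Lr_1=3r_1$ then give
$$\alpha_1(r_2)=\alpha_2(r_1)=\tfrac12,\qquad r_3=r_1-r_2.$$
Given $\ell_1$, the condition $\alpha_1(r_2)=\frac12$ determines this scaling of $\ell_2$. Thus, whenever $\alpha_1(r_2)=\frac12$, we also have $\alpha_2(r_1)=\frac12$, and the pair $(\ell_1-\ell_2,\ r_1-r_2)$ occurs in (9) with weight two.

*Step 3. Determination of $\Gamma$.*

Choose $H_n$ of weight two, with heavy edges $H_n\cap H_i$ for $1\le i<n$. Put $c_{ij}=\alpha_i(r_j)$, and scale so that $c_{ni}=c_{in}=\frac12$ for $i<n$. All hyperplanes constructed below have weight two and pass through the point $\ell_1=\dots=\ell_n=0$.

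For distinct $i,j<n$, the equations $\ell_n$, $\ell_j$ and $\ell_n-\ell_j$ cut out three distinct but dependent edges of $H_i$. The first is heavy, so one of the other two is double. Hence $c_{ij}=c_{ji}\in\{0,\frac12\}$. Replacing $(\ell_j,r_j)$ by $(\ell_n-\ell_j,\ r_n-r_j)$ where necessary, we arrange that $c_{1j}=\frac12$ for $1<j<n$.

Suppose that $c_{ij}=0$ for some $1<i<j<n$. Two applications of Step 2 produce the pair $(\ell_1-\ell_i-\ell_j,\ r_1-r_i-r_j)$. Since $\alpha_n(r_1-r_i-r_j)=-\frac12$, this gives an $n$th active edge of $H_n$, which is impossible. Thus $c_{ij}=\frac12$ whenever $i\ne j$.

So $\mathcal H$ contains the $n(n+1)/2$ hyperplanes $\ell_i=0$ and $\ell_i=\ell_j$, all of weight two. Taking traces in (10) gives $\det G'=\text{const}\cdot\prod_H\ell_H^{N_H}$. Hence $\sum_HN_H\le n(d-1)=n(n+1)$, and there are no other hyperplanes. In the affine coordinates $\ell_1,\dots,\ell_n$, every term of (9) is now determined.

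By Example 1, the map in (4) satisfies the same hypotheses, so it has the same $\Gamma$ in suitable affine coordinates. If two maps $G,\widetilde G$ have the same $\Gamma$, then $G'(\widetilde G')^{-1}$ is constant by (10). They therefore differ by an invertible affine change of the equations. □

**Remark 1.** (a) The order considered here is that of one step in the worst direction, which is what (3) bounds. Particular sequences may converge faster. Exceptional right-hand sides can also occur, for example when $G''(y_*)=0$.

(b) The conditions (B) are used only to obtain (9). We do not know whether the degree bound holds without them.

## 4. Examples

The first two examples establish sharpness. The last two apply the criterion to standard test problems.

**Example 1.** Let $n\ge2$, and let $G$ be the map in (4). It is homogeneous of degree $n+2$. Introduce a further variable $y_0$, and set
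$$P(\tau)=\prod_{j=0}^n(\tau-y_j),\qquad G_l=\int_{y_0}^{y_l}P(\tau)\,d\tau,\quad 1\le l\le n.$$
These functions are invariant under a common translation of all $y_j$. They are therefore defined on $\mathbb C^{n+1}/\mathbb C(1,\dots,1)$, and (4) is the slice $y_0=0$.

If $G(y)=0$, then $Q(\tau)=\int_{y_0}^\tau P$ vanishes at all zeros of $Q'$. If $Q$ has $\nu$ distinct zeros, they account for exactly $n+2-\nu$ of the $n+1$ zeros of $Q'$, counted with multiplicity. So $\nu=1$ and all $y_j$ coincide. Thus there are no solutions at infinity.

For $i\ne j$, partial fractions give $(y_i-y_j)\partial_i\partial_jP=\partial_jP-\partial_iP$. Both $P$ and $\partial_iP$ vanish at $\tau=y_j$, so no boundary terms arise and $G$ satisfies the same equation. By translation invariance, the Hessian of each $G_l$ has zero row sums. Hence
$$G''(u,v)=-\sum_{i<j}(u_i-u_j)(v_i-v_j)\,\partial_i\partial_jG=\sum_{i<j}\frac{(u_i-u_j)(v_i-v_j)}{y_i-y_j}\,G'(\varepsilon_i-\varepsilon_j).$$
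This is (9) with $\ell_{ij}=y_i-y_j$, $N_{ij}=2$ and $r_{ij}=\frac12(\varepsilon_i-\varepsilon_j)$. So $G$ keeps order seven.

The operators $I-2\pi_{ij}$ are the transpositions in the standard representation of the symmetric group on $n+1$ letters. That representation is irreducible, so $G$ is irreducible by Lemma 3.

**Example 2.** Let $G(y)=(y_1^3+2y_1y_2^2,\ 2y_1^2y_2+y_2^3)$, which vanishes only at $0$. Euler's identity gives $\Gamma_y=2I$ at a regular point $y$. The operators $\Gamma_u$ are therefore combinations of $I$ and one other operator, so they commute. Thus $K(e)w=(\Gamma_w\Gamma_e-\Gamma_e\Gamma_w)e=0$, and $G$ keeps order seven.

If $G$ were reducible, a nonzero combination of its components would equal $(\beta y_1+\gamma y_2)^3$. Comparing coefficients gives $2\gamma^3=3\beta^2\gamma$ and $2\beta^3=3\beta\gamma^2$, which force $\beta=\gamma=0$. So $G$ is irreducible.

**Example 3.** Let $G(y)=My+(\varphi_1(y_1),\dots,\varphi_n(y_n))$, where $M$ is a matrix and each $\varphi_i$ is a polynomial of degree at least two. Such systems arise from finite differences for semilinear boundary value problems, and they have no solutions at infinity.

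Here $\Gamma(\varepsilon_i,\varepsilon_j)=0$ for $i\ne j$. If $G$ keeps order seven, then Theorem 2 and (10) give
$$0=\Gamma_{\varepsilon_j}\Gamma_{\varepsilon_i}\varepsilon_i=\varphi_i''\,\varphi_j''\,(J^{-1})_{ji}\,J^{-1}\varepsilon_j\qquad(i\ne j),$$
so $M$ is diagonal. A single nonzero off-diagonal entry therefore makes the order exactly six for almost every $b$.

**Example 4** ([5]). The first test system of [5] consists of three independent scalar equations, so $K=0$ and it keeps order seven. In the region $y_1<1$, $y_2>0$, which contains the reported solution, the second test system is
$$G(y)=(3y_1^2y_2+y_2^2-y_1,\ \ y_1^4+y_1y_2^3+y_2-1).$$
The polynomial $G_1-b_1$ is irreducible, since its discriminant in $y_2$, namely $9y_1^4+4y_1+4b_1$, is not a square. Comparing leading forms shows that it does not divide $G_2-b_2$. So the fibres are finite. Moreover,
$$\det G'=-12y_1^5+15y_1^2y_2^3-8y_1^3y_2-2y_2^4-3y_1y_2^2+6y_1y_2-1.$$
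Its leading form is divisible by $y_1$. If it were a product of affine factors, it would vanish on a line $y_1=c$, which the term $-2y_2^4$ prevents. The critical set thus has a curved component. By Theorem 1 and Lemma 1, the order is exactly six at almost every point of the region.

## 5. Conclusions

With integral or symmetric componentwise divided differences, and for polynomial systems satisfying (B), the error estimate of [5] can be sharpened to order seven for all data exactly when every component of the critical set is straight. For a fixed degree, this forces the system to reduce to blocks of bounded size. An irreducible system of this kind in $n\ge3$ unknowns needs degree at least $n+2$. The critical value system (4) attains this degree, and for $n\ge4$ it is the only one that does, up to complex affine changes.
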